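# AN O(q log n) ALGORITHM FOR CONVEX PIECEWISE LINEAR DEVIATION-SEPARATION PROBLEMS OF BOUNDED TREEWIDTH, AND FAST UPDATES FOR GIMR ON A PATH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hochbaum and Lu solved generalized isotonic median regression (GIMR), with $n$ variables and $q$ breakpoints, in $O(q\log n)$ time. Their theorem requires that the variables lie on a path and that each separation penalty have one breakpoint, at zero. We obtain the same bound for arbitrary convex piecewise linear separation functions, with hard bounds on differences, on every graph of fixed treewidth. The algorithm is deterministic and exact for real data with finite box constraints. Time is counted in arithmetic operations and comparisons. As a consequence, minimum cost flow with real data on a simple graph of fixed treewidth takes $O(n\log n)$ time, where the best earlier bound known to us is $O(n^2\log^2 n)$. The main tool is an interior point method that halves the path parameter of a linear program of bounded width in linear time. For GIMR itself, on a path with a common range for the variables, we also maintain an optimal solution under changes of breakpoints and penalties. After $O(q\log n)$ preprocessing, a change takes $O(\log^2 n\log^2 q)$ time, and any optimal coordinate is read in $O(\log n)$ time.

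**Key words.** isotonic median regression, fused lasso, Markov random fields, treewidth, minimum cost flow, interior point methods

**AMS subject classifications.** 90B10, 90C27, 90C51, 62G08

## 1. Introduction.

Estimates of related quantities should stay near their own observations and also agree with one another. Deviation-separation models charge a *deviation* function for failing the first requirement and a *separation* function for failing the second. Hochbaum and Lu [18] studied the model

$$\text{(GIMR)}\quad \min_{\ell_i\le x_i\le u_i}\ \sum_{i=1}^n f_i(x_i)+\sum_{i=1}^{n-1}\Big[d_{i,i+1}(x_i-x_{i+1})_++d_{i+1,i}(x_{i+1}-x_i)_+\Big],\tag{1.1}$$

where the $f_i$ are convex piecewise linear and the penalties $d$ are nonnegative. Their main theorem [18, Theorem 6.1] solves it in $O(q\log n)$ time for $q$ breakpoints.

We consider GIMR with convex separations (CGIMR) on a simple graph $G=(V,E)$ with $n\ge2$ vertices and arbitrarily oriented edges:

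$$\text{(CGIMR)}\quad\begin{aligned}\min\ &\sum_{i\in V}f_i(x_i)+\sum_{(i,j)\in E}g_{ij}(x_i-x_j)\\ \text{s.t. }&\ell_i\le x_i\le u_i\quad(i\in V),\qquad \ell_{ij}\le x_i-x_j\le u_{ij}\quad((i,j)\in E).\end{aligned}\tag{1.2}$$

All functions are convex piecewise linear, and each is given by its sorted breakpoints and slopes. The bounds $\ell_i,u_i$ are finite, while $\ell_{ij},u_{ij}$ may be infinite. We let $q$ be $n$ plus the total number of breakpoints. For GIMR this agrees with the parameter of [18] up to a constant factor.

### 1.1. Special cases of CGIMR.

**1.1.1. Models with two-piece separations.** GIMR includes isotonic median regression and the quantile and $\ell_1$ fused lasso. Trees and cycles, which [18] proposes as extensions, have treewidth one and two. Image strips of fixed height also have bounded treewidth, as do sequences in which each variable interacts with a fixed number of its immediate predecessors.

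**1.1.2. Models with general separations.** The penalty $\lambda(|x_i-x_j|-\epsilon)_+$ ignores small differences. The penalty $\sum_t|x_i-x_j-a_{ijt}|$ fits repeated measurements of a difference. The constraints $0\le x_{i+1}-x_i\le L$ give Lipschitz isotonic regression. These terms couple different level sets of $x$, so the threshold theorem [17], on which [18] rests, does not apply to them.

### 1.2. Best algorithms for general graphs.

CGIMR is dual to a minimum cost flow problem [1]. For real data and $m$ arcs, Orlin's algorithm [22] takes $O(m\log n\,(m+n\log n))$ time. Its adaptation to piecewise linear costs by Pinto and Shamir [25] takes $O(q\log q\,(m+n\log q))$ time.

For polynomially bounded integer data there is a deterministic $m^{1+o(1)}$ algorithm [5], and a recent preprint gives nearly linear expected time [21]. Both bounds grow with the magnitude of the data.

### 1.3. Best algorithms for graphs of small treewidth.

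Kolmogorov, Pock, and Rolinek [20] treat two-piece separations with $O(1)$ breakpoints per deviation function. They obtain $O(n\log n)$ on trees and $O(n\log\log n)$ on paths. The latter bound is questioned in [18] on the ground that it requires sorting. The algorithm selects medians instead, and we regard it as the best bound for that case.

Minimum cost flow with real data takes $O(m\log m)$ time on two-terminal series-parallel networks [3] and $O(n\log^2n)$ time on outerplanar networks [19]. The deviation terms add a vertex adjacent to all others, so even CGIMR on a cycle yields a network outside both classes.

For fixed treewidth, Dong, Lee, and Ye [11] solve linear programs in nearly linear time, and Dong and Ye [12] improve the dependence on treewidth for flows. These algorithms are randomized, carry further logarithmic factors, and depend on the precision of the data. The treewidth algorithms of [10, 15] accept real data, but they concern maximum flow.

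**1.3.1. Summary of results.** Theorem 7.2 solves CGIMR in $O(q\log n)$ time for every fixed treewidth $k$. Theorem 8.1 strengthens the result of [18] in a second direction, by supporting updates on the path. Table 1 compares the bounds.

TABLE 1. *Complexities for fixed $k$. Data are real unless stated otherwise.*

| Problem | This paper | Earlier algorithms |
|---|---|---|
| GIMR | $O(q\log n)$ | $O(q\log n)$ [18]; $O(n\log\log n)$ for $O(1)$ breakpoints per function [20] |
| CGIMR, treewidth $k$ | $O(q\log n)$ | $O(qn\log^2q)$ [25] |
| The same, integer data at most $W$ | $O(q\log n)$ | $q\log^{O(1)}(qW)$, randomized [12, 21] |
| Minimum cost flow, simple graph of treewidth $k$ | $O(n\log n)$ | $O(n^2\log^2n)$ [22] |
| One update of GIMR, common range | $O(\log^2n\log^2q)$ | solving again |

The constants grow rapidly with $k$, and we do not bound the bit lengths of intermediate numbers. We do not improve the $O(n\log\log n)$ bound in the static special case where it applies.

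### 1.4. Overview.

Sections 2 and 3 give notation and the network formulation, and section 4 outlines the algorithm. Section 5 develops the interior point method. Section 6 solves networks with small integer demands, and section 7 extends this to CGIMR. Section 8 treats updates, and section 9 concludes. Appendix A describes the cluster data structure.

## 2. Notation and preliminaries.

Time counts comparisons, pointer operations, and the operations $+,-,\times,/$ on reals. Hidden constants depend only on the treewidth, or on the width $w$ defined next. Logarithms in time bounds are at least 1.

A *layout* of width $w$ is a tree of maximum degree three whose $N$ nodes are called *sites*. Each site has a *bag* of at most $w$ variables, and the sites containing a given variable form a nonempty subtree. Each term or constraint is assigned to a site whose bag contains its variables. By replacing sites with paths of copies, we can reduce $O(1)$ terms per site to at most one.

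A *cluster* $C$ is a subtree with at most three edges leaving it, and $|C|$ is its number of sites. Its *boundary* $\partial C$ consists of the variables that occur both inside and outside $C$, so $|\partial C|\le3w$. Its other variables are *inner*.

LEMMA 2.1. *In $O(N)$ time one can construct a hierarchy of partitions into clusters, with levels $0,\dots,H$. Level 0 consists of the sites, and level $H$ is a single cluster, the root. A cluster above level 0 is the union of one or two children on the level below. Level $h$ has $N_h\le(7/8)^hN$ clusters.*

A variable is *eliminated* at the lowest cluster to which it is inner. A *summary* is a record of constant size for each cluster, computable in constant time for a site and, for a union, from the records of its two parts. Changing the data of one site costs $O(\log N)$ time.

For example, assign a nonnegative quadratic function to each site. The minimum of their sum on $C$ over the inner variables is a quadratic function of the boundary variables, and this function is a summary. Gaussian elimination also gives minimizing values of the eliminated variables as affine functions of the boundary values. These maps are linear if the terms are quadratic forms. Applying them downward is called *back substitution*.

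LEMMA 2.2. *Suppose that the summary of a cluster shows whether it is "active," that the root is active, and that a cluster containing an active cluster is active. Let $K$ be the largest number of disjoint active clusters. In $O(K\log N)$ time one can partition the layout into at most $16K$ clusters, called parts, each inactive or a single site. Each part comes with a binary tree of subclusters of height $O(\log N)$, with summaries.*

Both lemmas are proved in Appendix A. Contracting each part $C$ to a site with bag $\partial C$ gives a *quotient layout* of width $3w$.

## 3. Review of network duality.

A network has loopless arcs $e=(i,j)$ with costs $c_e$, and vertex demands $b_i$ that sum to zero. Put $z_e(x)=x_j-x_i-c_e$, and let $(By)_i$ be the net inflow of $y$ at $i$. The problems

$$\text{(P)}\quad\max\{b^Tx: z_e(x)\le0\ \ \forall e\},\qquad\qquad\text{(F)}\quad\min\{c^Ty:By=b,\ y\ge0\}$$

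are dual. Both have optima if the network is strongly connected and has no negative cycle. An arc with positive flow in some optimum of (F) has $z_e=0$ in every optimum of (P).

We use the totally unimodular case of a sensitivity theorem.

THEOREM 3.1 (Cook, Gerards, Schrijver, and Tardos [9]). *Suppose that (F) has $m$ arcs and has optima for the demands $b$ and $b'$. For every optimum $y'$ for $b'$ there is an optimum $y$ for $b$ with $\|y-y'\|_\infty\le m\|b-b'\|_\infty$.*

We also use Gale's theorem [14]. Demands that sum to zero can be met within given capacities if and only if the demand of every vertex set is at most the capacity entering it.

LEMMA 3.2. *CGIMR on a graph of fixed treewidth reduces in $O(q)$ time to (P) on a strongly connected network, normalized by $x_0=0$. The network has a layout of bounded width with $O(q)$ sites, at most one arc per site, and the vertex 0 in every bag.*

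*Proof.* Regard $f_i$ and the box constraints as depending on $x_i-x_0$, and put $u_0=0$. Each function is an affine term plus hinges $\lambda(x_i-x_j-a)_+$ with $\lambda>0$. Replace such a hinge by $\lambda(t-x_j)$, where the new variable $t$ satisfies

$$t\ge x_j,\qquad t\ge x_i-a,\qquad t-x_0\le\max\{u_j,u_i-a\}.$$

At an optimum $t=\max\{x_j,x_i-a\}$, so the optimal solutions correspond. All constraints bound differences, and the objective coefficients sum to zero. Every vertex reaches 0 and is reached from 0.

Compute a tree decomposition of $G$ in linear time [2] and add 0 to all bags. Attach a bag $\{0,i,j,t\}$ for each hinge. Copy bags to obtain degree at most three and at most one arc per site. Since $|E|\le kn$, there are $O(q)$ sites. ∎

## 4. Overview of the algorithm.

The algorithm has three nested procedures, each losing only a constant factor against the one it calls.

1. The inner procedure improves accuracy by a polynomial factor in $O(N\log N)$ time.
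2. The middle procedure accepts real costs and small integer demands. It uses approximate solutions to delete arcs.
3. The outer procedure accepts real demands. It solves rounded instances to identify tight arcs.

The outer two procedures may run for linearly many rounds. Lemma 2.2 compresses the instance in each round, so that the compressed instances have linear total size.

Fixing arcs from approximate solutions is due to Tardos [26], and the accounting for demands follows Orlin [22]. Compressed networks serve a similar purpose for maximum flow in [10, 23]. Distance summaries and flow summaries come from [6] and [15].

Section 5 builds on robust path following [4, 8] and on the implicit representation of iterates along an elimination tree [11]. Its new elements are a centrality potential with a pole and buffers whose tolerances decrease geometrically with the level. They replace the sketches of [11] and remove its logarithmic overhead.

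## 5. Path following in linear time per phase.

Consider $\min\{c^Tx:s=Ax-a\ge0\}$, with one row $A_p$ at each site $p$ of a layout. Let $s>0$, $y>0$, and $A^Ty=c$. For $\mu>0$ define

$$r_p=2\Big(\frac{y_ps_p}{\mu}-1\Big),\qquad\omega_p=\frac1{1-r_p^2},\qquad\Psi=\sum_p\omega_p.$$

The point is *$\mu$-centered* if all $|r_p|<1$ and $\Psi\le\Lambda N$, where $\Lambda\ge2$ is an absolute constant fixed below. The duality gap $y^Ts$ is then at most $3N\mu/2$.

THEOREM 5.1. *On a layout of bounded width, a $\mu$-centered point can be converted into a $(\mu/2)$-centered point deterministically in $O(N)$ time.*

The proof occupies sections 5.1 and 5.2. Scale $y$ and $c$ so that $\mu=1$ initially. A clock $t$ runs from 0 to $1/2$, and $\mu=1-t$.

### 5.1. Steps computed from old values.

Each site keeps a *snapshot* $(\bar y_p,\bar s_p,\bar t_p)$ of its values at an earlier time. Bars denote quantities at that time. Put

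$$\zeta_p=-\bar r_p\bar\omega_p^2,\qquad\nu_p=\bar y_p\bar s_p\in(\tfrac14,\tfrac32),\qquad\Gamma=\sum_p\bar\omega_p^4\ge N.$$

For a displacement $\xi$ and a duration $\tau$, let $\beta_p=A_p\xi/\bar s_p$ and $\alpha_p=\zeta_p\tau-\beta_p$. The *move* $(\xi,\tau)$ adds $\xi$ to $x$, $\bar s_p\beta_p$ to $s_p$, $\bar y_p\alpha_p$ to $y_p$, and $\tau$ to $t$.

A *step* is a move in which $\tau>0$ and $\xi$ minimizes $\sum_p\nu_p\alpha_p^2$. We view it as a motion at constant velocity. The optimality condition is $\sum_p\bar y_p\alpha_pA_p=0$, so a step preserves $A^Ty=c$. The condition also gives $\sum_p\nu_p\alpha_p\beta_p=0$. Hence $\sum_p\nu_p(\alpha_p^2+\beta_p^2)=\tau^2\sum_p\nu_p\zeta_p^2$, and

$$\|\alpha\|_2^2+\|\beta\|_2^2\le6\Gamma\tau^2.\tag{5.1}$$

Between steps, any snapshots may be replaced by current values. A snapshot is *accurate* if

$$\max\{|y_p/\bar y_p-1|,\ |s_p/\bar s_p-1|,\ t-\bar t_p\}\le\eta/\bar\omega_p.\tag{5.2}$$

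LEMMA 5.2. *For suitable absolute constants $\eta>0$ and $\Lambda\ge2$ the following holds. If a sequence of steps starts at a centered point and all snapshots stay accurate, then every point visited is centered and $\int\Gamma\,dt=O(N)$.*

*Proof.* By (5.2), $y$ and $s$ stay positive and $r_p-\bar r_p=O(\eta/\bar\omega_p)$. Thus $1-r_p^2=(1+O(\eta))/\bar\omega_p$. For small $\eta$ we obtain

$$|r_p|<1,\qquad\omega_p\le2\bar\omega_p,\qquad r_p\omega_p^2=-\zeta_p+O(\eta)\bar\omega_p^2.$$

During a step, $\dot y_p/y_p+\dot s_p/s_p=\zeta_p+e_p$ with $|e_p|=O(\eta)(|\alpha_p|+|\beta_p|)/\tau$. By (5.1), $\|e\|_2=O(\eta\sqrt\Gamma)$. Differentiation gives

$$\dot\Psi=\sum_p2r_p\omega_p^2\,(2+r_p)\,(\zeta_p+e_p+1/\mu).$$

We have $1<2+r_p<3$, $|\zeta_p|\le\bar\omega_p^2$, and $1/\mu\le2$. Applying the Cauchy–Schwarz inequality to the terms with $e_p$ yields

$$\dot\Psi\le-2\sum_p\zeta_p^2+O(\eta)\Gamma+O(1)\sum_p\bar\omega_p^2.$$

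Fix $\eta$ so that the middle term is at most $\Gamma/2$. Since $\zeta_p^2=\bar\omega_p^4-\bar\omega_p^3$, there is an absolute constant $c_0\ge1$ with

$$\dot\Psi\le c_0N-\Gamma\le c_0N-\Psi/2.$$

Take $\Lambda=2c_0$. Replacing a snapshot does not change $\Psi$, so the bound $\Psi\le\Lambda N$ persists. Integrating the first inequality gives $\int\Gamma\,dt\le(\Lambda+c_0/2)N$. ∎

### 5.2. Data structure to postpone moves.

For each cluster $C$ of the hierarchy, store the quadratic form

$$\|(\xi_{\partial C},\tau)\|_C^2=\min_{\text{inner variables}}\ \sum_{p\in C}\big(\nu_p\alpha_p^2+\bar\omega_p^4\tau^2\big),$$

its back substitution map, and $\omega_C=\max_{p\in C}\bar\omega_p$. These form a summary, and $\|\cdot\|_C$ is a seminorm. The algorithm only compares its squares. A cluster on level $h$ has the *tolerance*

$$\theta_C=\frac{\eta}{150}\cdot\frac{0.98^h}{\omega_C}.$$

Each cluster also has a *buffer* $(\xi_{\partial C},\tau)$, initially zero. Extended by back substitution, the buffer represents a move not yet applied to the sites and inner variables of $C$. The current point is defined as the stored $x$ and the snapshots, plus all buffered moves.

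**flush**$(C)$
**begin**
1. Compute the increments of the variables eliminated at $C$ from its buffer, and add them to the stored $x$.
2. If $C$ is on level 0, apply the move to its snapshot. Otherwise add the induced moves to the buffers of its children.
3. Empty the buffer of $C$.
4. Flush each child whose buffer has norm greater than its tolerance.
5. Recompute the summary of $C$.

**end**

A phase begins by taking all snapshots and computing all summaries. While $t<1/2$, let $\tau$ be the largest power of two whose norm at the root is within the root's tolerance. Reduce $\tau$ to $1/2-t$ if necessary, place it in the root's buffer, and flush the root. At the end, empty all buffers from the top down.

LEMMA 5.3. *The current point follows a sequence of steps along which all snapshots are accurate.*

*Proof.* A cluster is flushed only within flushes of all its ancestors, after their buffers have been emptied. Therefore no summary or snapshot below a nonzero buffer changes, and by linearity flushing preserves the current point. For the same reason, a new snapshot consists of exact current values.

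All summaries are current between flushes of the root. So the move placed at the root is a step.

Throughout that step every buffer is within its tolerance. At a site $p\in C$, the buffer of $C$ satisfies $\nu_p\alpha_p^2+\bar\omega_p^4\tau^2\le\theta_C^2$. It thus contributes at most $3\theta_C$ to each of $|\alpha_p|$, $|\beta_p|$, and $\tau$. The sum over the clusters containing $p$ is at most

$$\frac{3\eta}{150\,\bar\omega_p}\sum_{h\ge0}0.98^h=\frac\eta{\bar\omega_p}.\qquad∎$$

LEMMA 5.4. *The loop performs $O(1+\rho^hN)$ flushes on level $h$, where $\rho=(7/8)^{1/4}/0.98<1$.*

*Proof.* Let $v_C(t)$ be the norm at $C$ of the current step, divided by its duration. Squared norms add under back substitution. Comparison with $\xi=0$ then gives $\sum_Cv_C^2\le3\Gamma$ on each level.

Consider the period ending at a flush of $C$ and starting at its previous flush, or at time 0. The seminorm and tolerance of $C$ are constant in this period, and all buffers above $C$ are empty at both ends. The flushed buffer is therefore the total change of $(x_{\partial C},t)$ in the period, and its norm is at most $\int v_C\,dt$.

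That norm exceeds $\theta_C/2$, except possibly at the last flush of the root. So level $h$ has at most $1+2\int\sum_Cv_C/\theta_C\,dt$ flushes. By Hölder's inequality and $N\le\Gamma$,

$$\sum_Cv_C\omega_C\le\Big(\sum_Cv_C^2\Big)^{1/2}\Big(\sum_C\omega_C^4\Big)^{1/4}N_h^{1/4}\le\sqrt3\,(7/8)^{h/4}\,\Gamma.$$

Lemma 5.2 gives the stated bound. It holds for every finite initial sequence of steps, so the loop terminates. ∎

A flush takes constant time apart from its recursive calls, so all flushes take $O(N)$ time. Since $\bar\omega_p\le\Lambda N$, each $\tau$ is found by $O(\log N)$ halvings. There are $O(1+\rho^HN)$ steps and $H\ge\log_2N$, so these searches also take $O(N)$ time. This proves Theorem 5.1.

### 5.3. Approximate minimization.

COROLLARY 5.5. *At each site of a layout of bounded width, let $F_p$ be the maximum of $O(1)$ affine functions of the bag, with gradients of $\ell_1$ norm at most $L$. Given $x^0$, $R>0$, and $\delta>0$, one can minimize $\sum_pF_p$ over $\|x-x^0\|_\infty\le R$ to within $\delta$ in $O(N\log(2+NLR/\delta))$ time.*

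*Proof.* Translate and scale so that $x^0=0$, $R=L=1$, and $F_p(0)=0$. Discard affine functions with value below $-2$ at 0, since they are never maximal in the box. Let $J_p$ functions $F_{pj}$ remain at $p$.

Minimize $\sum_pt_p$ subject to $t_p-F_{pj}(x)\ge0$ and $1\pm x_i\ge0$. These $O(N)$ rows have a layout of width $w+1$ with one row per site.

Start with $\mu=4(N+2)$, $x=0$, and $t_p=J_p\mu$. Give each row of $F_p$ the multiplier $1/J_p$. The dual equation of $x_i$ then has an imbalance of at most $N$, which is removed by choosing its two box multipliers in $[\mu,\mu+N]$. All products of slacks and multipliers lie in $[\mu,5\mu/4]$. Hence every $\omega$ is at most $4/3$, and the point is centered. Apply Theorem 5.1 until the gap is small enough. ∎

## 6. Integer-Demand-Algorithm.

THEOREM 6.1. *Let a network have a layout of bounded width with $N$ sites and at most one arc per site. Suppose that the costs are real, the demands are integers, and (F) has an optimum. Let $U\ge3$ be an integer greater than $\|b\|_1$, $N$, and the number of vertices. Then an optimal flow can be found in $O(N\log U)$ time.*

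We maintain a set $E'$ of surviving arcs that supports an optimal flow. Let $E'(C)$ be those assigned to $C$, and put

$$\Phi(x)=U\sum_{e\in E'}(z_e(x))_+-b^Tx.$$

LEMMA 6.2. (a) *If $\Phi(x)\le\min\Phi+\epsilon$, then $E'$ still supports an optimal flow after all arcs with $|z_e(x)|>\epsilon$ are deleted.*

(b) *If $|z_e(\pi)|\le\Delta$ on $E'$, then $\Phi$ has a minimizer $x$ with $\|x-\pi\|_\infty\le U\Delta$.*

*Proof.* A basic optimal flow $y$ on $E'$ is integral and satisfies $y_e\le U-1$. We have

$$\Phi(x)+c^Ty=\sum_{e\in E'}\big[U(z_e(x))_+-y_ez_e(x)\big].$$

All terms are nonnegative, and they vanish at an optimum of (P) on $E'$. In (a), each term is therefore at most $\epsilon$. If $y_e\ge1$, the term of $e$ is at least $|z_e(x)|$. So the deleted arcs carry no flow.

For (b), give each arc of $E'$ the length $-z_e(\pi)$. When $y_e>0$, add the reverse arc with length $z_e(\pi)$. Optimality of $y$ excludes negative cycles. Let $\sigma_i$ be the least length of a path, possibly empty, that ends at $i$. Then $|\sigma_i|\le U\Delta$, and all the terms above vanish at $x=\pi+\sigma$. ∎

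### 6.1. Two summaries.

The first summary consists of $|C|$ and

$$Q_C(x_{\partial C})=\min_{\text{inner variables}}\sum_{e\in E'(C)}z_e(x)^2.$$

Let $\kappa_C^2=\min Q_C$, and let $\kappa$ be the value at the root. Thus $\kappa_C$ is the distance of the costs in $C$ from potential differences. It does not decrease when $C$ is enlarged, and it is zero for a single site.

For the second summary, assign each demand to one site containing its vertex. Let $b^C$ consist of the demands assigned to $C$. Define

$$h_C(\xi_{\partial C})=\min_{\text{inner variables}}\Big[U\sum_{(i,j)\in E'(C)}(\xi_j-\xi_i)_+-(b^C)^T\xi\Big].$$

Let $P_C$ be the set of vectors $(By-b^C)_{\partial C}$ such that $y\in[0,U]^{E'(C)}$ and $By-b^C$ vanishes at the inner vertices.

LEMMA 6.3. *The vertex list of the polytope $P_C$ is a summary. Moreover, $h_C(\xi)=\max_{\gamma\in P_C}\gamma^T\xi$, and $\|\gamma\|_1\le3U^2$ on $P_C$.*

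*Proof.* The restriction of a basic optimal flow shows that $P_C$ is nonempty. The formula for $h_C$ is linear programming duality. The norm is at most $2UN+\|b\|_1$.

By Gale's theorem, $P_C$ is described by one equation and by upper bounds on $\sum_{i\in S}\gamma_i$ for $S\subseteq\partial C$. It therefore has $O(1)$ vertices. The polytope of a union consists of the sums $\gamma_1+\gamma_2$ from its two children that vanish at the eliminated vertices. Computing it is a problem of constant size. ∎

### 6.2. The complete algorithm.

**Integer-Demand-Algorithm**
**begin**
While $\kappa>0$, perform the following round.

1. Find $\Delta\in[\kappa,U\kappa]$. Put $\delta=\Delta/U^{10}$ and $\epsilon=U^3\delta$.
2. Call $C$ active if $\kappa_C>\delta$, and apply Lemma 2.2.
3. Find the values, on the boundaries of the parts, of a vector $x$ with $\Phi(x)\le\min\Phi+\epsilon$.
4. Search downward from each part, entering a cluster $C$ only if $Q_C(x_{\partial C})>|C|\epsilon^2$. Delete the arc of every site entered. Then update the hierarchy.

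Return a feasible flow on $E'$.
**end**

LEMMA 6.4. *Consider a round with at most $K$ disjoint active clusters that deletes $J$ arcs. It takes $O((K+J)\log U)$ time, preserves an optimal flow, and ends with $\kappa\le\Delta/U^6$.*

*Proof.* *Line 1.* Descend from the root with back substitution for $Q$, always choosing a child with the largest value of $Q_C/|C|$. This reaches an arc whose least squares residual satisfies $\kappa^2/N\le z_e^2\le\kappa^2$. Take $\Delta=U|z_e|$.

*Line 2.* The root is active because $\delta<\kappa$. No single site is active, so all parts are inactive.

*Line 3.* For each part $C$, let $\pi^C$ be a least squares minimizer on $C$, represented by its boundary values and back substitution. Replace the cost of each $(i,j)\in E'(C)$ by $\pi_j^C-\pi_i^C$. This is done only implicitly. Each cost changes by at most $\delta$, so the resulting function $\Phi'$ satisfies $|\Phi'-\Phi|\le U^2\delta$.

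The minimum of $\Phi'$ over the inner variables of all parts equals a constant plus

$$\sum_{\text{parts }C}h_C\big(x_{\partial C}-\pi^C_{\partial C}\big).\tag{6.1}$$

Minimize $\sum_CQ_C$ by elimination on the quotient layout, in $O(K)$ time. This gives the boundary values of a global least squares minimizer $\pi$, and $|z_e(\pi)|\le\Delta$ on $E'$.

Apply Corollary 5.5 to (6.1) with center $\pi$, radius $U\Delta$, and accuracy $\delta$. By Lemma 6.3 this takes $O(K\log U)$ time. Let $x$ extend the result optimally for $\Phi'$. By Lemma 6.2(b),

$$\Phi(x)\le\min\Phi+(2U^2+1)\delta\le\min\Phi+\epsilon.$$

*Line 4.* Inside a part $C$, write $x=\pi^C+\xi$. Suppose that both summands are known on the boundary of a subcluster. We obtain them on the boundaries of its children in constant time: $\pi^C$ by back substitution, and $\xi$ by minimizing the sum of the children's functions $h$.

At $x$, the value $Q$ of a cluster is at most the sum of the values of its children. So an entered cluster above level 0 has an entered child. An entered site has an arc with $|z_e(x)|>\epsilon$. The deletions are therefore valid by Lemma 6.2(a), and the search and updates take $O(K+J\log N)$ time.

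The entered sites and the clusters that were tested but not entered partition the layout. Keep $x$ on their boundaries and choose their inner variables by least squares. The surviving arcs then have total squared residual at most $N\epsilon^2$. So the new $\kappa$ is at most $U\epsilon=\Delta/U^6$. ∎

*Proof of Theorem 6.1.* Index the rounds by $r$. Lemma 6.4 gives $\Delta_{r+1}\le\Delta_r/U^5$. After round $r+1$, or at termination if that comes first, we have $\kappa\le\Delta_r/U^{11}<\delta_r$.

Every cluster that is active in round $r$ must therefore lose an arc in round $r$ or $r+1$. Thus $1\le K_r\le J_r+J_{r+1}$. Since $\sum_rJ_r\le N$, the total time is $O(N\log U)$.

When $\kappa=0$, the surviving costs are potential differences. All feasible flows on $E'$ then have the same cost, so all are optimal. One is found in $O(N)$ time by descending the hierarchy and splitting a point of each polytope $P_C$ between the children of $C$. ∎

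## 7. Extending Integer-Demand-Algorithm to CGIMR.

### 7.1. Real demands.

THEOREM 7.1. *Consider a strongly connected network with real data. Suppose that it has a layout of bounded width with $N$ sites, at most one arc per site, and a vertex 0 in every bag. In $O(N\log N)$ time one can either detect a negative cycle or find the coordinatewise greatest optimum of (P) with $x_0=0$.*

*Proof.* We maintain a set of *tight* arcs, initially empty, that satisfy $z_e=0$ in every optimum. Let $D$ be the network with the reverse of each tight arc added at cost $-c_e$.

The connected components of the tight arcs are called *groups*. Let $\hat b$ place the total demand of each group on one representative. The objectives $b^Tx$ and $\hat b^Tx$ differ by a constant on the feasible potentials of $D$. So $(D,\hat b)$ has the original set of optimal potentials.

For each ordered pair in $\partial C$, the summary of $C$ records the lexicographic minimum of

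$$(\text{cost},\ \text{number of nontight arcs})$$

over the walks between them in $C$. It also records how a minimizing walk is composed of $O(1)$ recorded walks of the children. A negative cycle is detected when these tables are first computed, so assume that there is none.

Let $M=O(N)$, with $M\ge4$, be an integer bound on the numbers of vertices, arcs, and sites of $D$ and of the compressed networks below. While $\Delta=\|\hat b\|_\infty>0$, perform the following round.

1. Put $\delta=\Delta/M^5$. Call a group *large* if its demand has absolute value at least $\delta$. Round $\hat b$ toward zero to multiples of $\delta$. Adjust one large group so that the resulting vector $b'$ sums to zero. Then $\|b'-\hat b\|_1\le2M\delta$.
2. For this round, mark one site containing the representative of each large group. Apply Lemma 2.2, with a cluster active if it contains a marked site.
3. Form a network $D'$ by keeping the marked sites and replacing every other part by its boundary vertices. Join distinct boundary vertices by arcs representing the recorded walks. Solve (F) on $D'$ for $b'$ by Theorem 6.1, in units of $\delta$ and with $U=M^7$.
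4. For each arc of $D'$ with flow above $2M^2\delta$, declare tight all arcs of the walk it represents. Update the groups and summaries.

*Correctness.* The network $D'$ preserves the distances of $D$ between its vertices, and it contains the support of $b'$. The optimal value of (F) depends only on these distances. So the computed flow expands to an optimal flow of $D$ for $b'$. By Theorem 3.1, the arcs in line 4 have positive flow in an optimum for $\hat b$. They may therefore be declared tight.

*Progress.* After line 4, an arc of $D'$ joining different groups carries at most $2M^2\delta$. Every group $S$ then satisfies

$$\Big|\sum_{i\in S}b_i\Big|\le2M^3\delta+2M\delta\le\Delta/M.$$

Thus $\Delta$ falls by a factor of at least $M$ per round, and a fixed vertex set can be a large group in at most six rounds. Only $O(N)$ vertex sets are ever groups. The numbers $K$ of large groups therefore sum to $O(N)$ over all rounds.

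*Time.* Keep the groups in a union-find structure and in a heap ordered by absolute demand. Only large groups are rounded explicitly, each by a binary search of length $O(\log M)$. The network $D'$ has a layout of bounded width with $O(K)$ sites. So lines 1–3 take $O(K\log N)$ time.

In line 4, expand all walks together from the top down, collecting the requested boundary pairs at each cluster. Skip the pairs whose walks have no nontight arcs. Every cluster visited then contains a newly tight arc. Each such arc costs $O(\log N)$ time, including the updates, and each arc becomes tight only once.

When $\Delta=0$, every feasible potential of $D$ is optimal. The greatest one with $x_0=0$ is the vector of distances from 0. It is computed from the tables in one downward pass. ∎

### 7.2. Many breakpoints.

THEOREM 7.2. *For every fixed $k$, CGIMR (1.2) on a graph of treewidth at most $k$ is solved deterministically in $O(q\log n)$ time. The algorithm returns the greatest optimal solution or reports infeasibility.*

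*Proof.* Lemma 3.2 and Theorem 7.1 give $O(q\log q)$, which suffices if $q\le n^8$. For larger $q$ we use a deterministic form of Clarkson's constraint generation [7].

Divide the linear pieces of each function into consecutive blocks of $\lceil\sqrt q\rceil$ pieces, the last possibly shorter. Initially retain the first and last piece of every block. The *relaxation* replaces each function by the maximum of its retained pieces and keeps all bounds. It is infeasible exactly when CGIMR is.

Find the greatest optimum $x$ of the relaxation. If the relaxed and true objectives agree at $x$, stop. Then $x$ is a true optimum, and it is the greatest one because every true optimum also solves the relaxation.

Otherwise, locate for each function a piece that is maximal at $x$, retain its whole block, and repeat. At a fixed argument, the values of the pieces are nondecreasing up to a maximal piece and nonincreasing after it. So every piece that exceeds its relaxed function at $x$ is now retained.

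To count iterations, write CGIMR as a linear program with one epigraph variable per function. It has $O(n)$ variables. Let $x^*$ be the greatest optimum and $Z$ its value. Basic dual solutions provide a set $\mathcal B$ of $O(n)$ piece constraints which, together with the bounds, imply two statements:

- the objective is at least $Z$;
- if the objective is at most $Z$, then $\sum_ix_i\le\sum_ix_i^*$.

Suppose that the relaxed solution satisfies $\mathcal B$. Its value is then $Z$, so $x^*$ is also a relaxed optimum and $x\ge x^*$. The second statement gives $x=x^*$, and the algorithm stops. Every other iteration retains a new member of $\mathcal B$.

There are thus $O(n)$ iterations, and each relaxation has $O(n^2\sqrt q)$ pieces. The total time is $O(q+n^3\sqrt q\log q)$, which is $O(q)$ for $q>n^8$. ∎

*Remark 7.3.* If all breakpoints and bounds are integers, the greatest optimum is integral, because it is a vector of distances with integer costs. The integer version of such an instance is solved in the same time.

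COROLLARY 7.4. *Minimum cost flow with real costs, real demands, and finite real capacities on a simple graph of fixed treewidth is solved in $O(n\log n)$ time.*

*Proof.* For capacities $U_e$, the dual problem minimizes $\sum_eU_e(z_e(x))_+-b^Tx$. If the flow problem is feasible, residual distances give a minimizer in the box $\|x\|_\infty\le\sum_e|c_e|$. Apply Theorem 7.2 on this box.

Saturate the arcs with $z_e>0$ and empty those with $z_e<0$. By complementary slackness, it remains to find a feasible flow on the other arcs. The polytope construction of section 6 works for arbitrary real capacities and demands. In linear time it finds such a flow or meets an empty polytope, in which case the instance is infeasible. ∎

## 8. Maintaining a solution of GIMR under updates.

We return to (1.1), with a common finite range $[\ell,u]$. Individual boxes can be imposed by steep hinges, as in [18]. An *update* changes one penalty $d$, changes the linear term of one $f_i$, or inserts or deletes one hinge $\lambda(x_i-a)_+$ with $\lambda>0$. A single update may change every optimal coordinate, so the solution is kept implicitly.

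THEOREM 8.1. *For GIMR with a common range, a data structure built in $O(q\log n)$ time supports each update in $O(\log^2n\log^2q)$ time. It returns any coordinate of the least optimal solution in $O(\log n)$ time. The bounds are deterministic and worst case, and $q$ refers to the current instance.*

The proof combines the interval property of [18, Corollary 5.5] with stored crossing points, in the manner of Overmars and van Leeuwen [24].

*Proof.* For $\alpha\in[\ell,u)$ and a labeling $\sigma\in\{0,1\}^n$, let $\mathcal E_\alpha(\sigma)$ be $\sum_if_i'(\alpha)\sigma_i$ plus the separation terms at $\sigma$. Derivatives are taken from the right. Up to a constant, the objective is $\int_\ell^u\mathcal E_\alpha(\mathbf 1[x>\alpha])\,d\alpha$.

The function $\mathcal E_\alpha$ is submodular. It has a least minimizer, also when some labels are fixed, and this minimizer is nonincreasing in $\alpha$ and nondecreasing in the fixed labels [27]. Hence the least optimum satisfies $x_i^*>\alpha$ exactly when $i$ has label 1 in the least minimizer. This is the threshold theorem [17].

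We also use a *restriction property*: between two positions, a least minimizer coincides with the least minimizer for its labels at those positions. Otherwise it could be improved or lowered there.

*Stored data.* Add positions $0$ and $n+1$, joined by zero penalties and given the value $\ell$. Form a balanced tree of open intervals with root $(0,n+1)$. A nonempty interval $(i,j)$ with midpoint $m$ has the children $(i,m)$ and $(m,j)$.

For each pair of end labels $a,b\in\{0,1\}$, store $\theta_{ab}\in[\ell,u]$ such that $m$ has label 1 in the least minimizer on $(i,j)$ exactly when $\alpha<\theta_{ab}$.

For each tree interval and each single position, also store the sum of its linear terms and a balanced search tree of its hinges, with subtree weight sums. A sum of derivatives $f'_v(\alpha)$ over any range of positions then takes $O(\log n\log q)$ time.

*Queries.* The restriction property and monotonicity give

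$$x_m^*=\max\big\{\theta_{00},\ \min(\theta_{10},x_i^*),\ \min(\theta_{01},x_j^*),\ \min(\theta_{11},x_i^*,x_j^*)\big\}.$$

One descent from the root therefore finds any coordinate.

*Computing a threshold.* Fix $(i,j)$, its end labels, and $\alpha$, and suppose that the thresholds of its descendants are correct. Let $\sigma^0\le\sigma^1$ be the least minimizers with $m$ fixed to 0 and to 1. If they agree at a position, the restriction property shows that they agree from there on, away from $m$. So they differ exactly on an interval $I\ni m$.

Each end of $I$ is found by one descent from a child of $(i,j)$. Keep both labelings at the ends of the current interval, and read both labels of its midpoint from its thresholds. Continue in the half where the labelings agree at one end and differ at the other.

The difference $\mathcal E_\alpha(\sigma^1)-\mathcal E_\alpha(\sigma^0)$ is $\sum_{v\in I}f_v'(\alpha)$ plus the changes on the two edges leaving $I$. The label of $m$ is 1 exactly when this difference is negative. So one test takes $O(\log n\log q)$ time.

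The threshold is $\ell$, $u$, or a breakpoint stored at $(i,j)$. Binary search in the search tree finds it with $O(\log q)$ tests.

*Updates and construction.* An update affects only the intervals on one path from the root. Update the search trees, and then recompute the thresholds from the bottom up. This takes $O(\log^2n\log^2q)$ time.

Initially, all search trees are built by merging in $O(q\log n)$ time. An interval containing $q'$ positions and breakpoints needs $O(\log^3q')=O(q')$ further time for its thresholds. This sums to $O(q)$ per level. ∎

*Remark 8.2.* Theorem 8.1 is unlikely to extend even to stars. The online matrix-vector conjecture [16] states that, for every $\epsilon>0$, no algorithm multiplies an $r\times r$ Boolean matrix $A$ by $r$ online vectors in $O(r^{3-\epsilon})$ total time.

Take a star with center 0 and range $[1,r+1]$. Give leaf $j$ the slope $2i+A_{ij}$ on $[i,i+1)$. For a vector $v$, set the separation at leaf $j$ to $(2r+2)v_j(x_0-x_j)_+$. To test row $i$, give the center the slope $-2i\sum_jv_j-\frac12$. Then $x_0^*>i$ exactly when $(Av)_i=0$.

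All products require $O(r^2)$ operations, and $q=O(r^2)$. With nearly linear preprocessing, a bound of $O(q^{1/2-\epsilon})$ per update and query would therefore refute the conjecture.

## 9. Concluding remarks.

The $O(q\log n)$ bound for GIMR holds for all convex piecewise linear separations on graphs of fixed treewidth. The path and the two-piece penalties of GIMR give a further benefit, polylogarithmic update time.

We have not implemented the algorithms. It remains open whether the dependence on treewidth in Theorem 7.2 can be made polynomial with the same single logarithm, and whether that logarithm is necessary.

## Appendix A. The cluster hierarchy.

The construction is tree contraction, as in Frederickson's topology trees [13].

Consider a tree of maximum degree three with $p\ge2$ nodes. It has two more leaves than nodes of degree three, so at most $p/2-1$ nodes have degree three. At most that many edges join two such nodes. Hence at least $p/2$ edges have an endpoint of degree at most two.

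Each of these edges meets at most three others. A greedy matching among them therefore has at least $p/8$ edges and is found in $O(p)$ time. Contracting any of the matched edges keeps the maximum degree at most three.

*Proof of Lemma 2.1.* Contract such a matching to pass from each level to the next. The number of clusters falls by a factor of at least $8/7$, so the total time is linear. ∎

*Proof of Lemma 2.2.* Starting at the root, replace every active cluster above level 0 by its children. At most $K$ clusters are replaced on each level. This gives $O(K\log N)$ parts, each inactive or a single site.

While there are $p\ge2$ parts, find the matching above in their quotient tree, and compute the summaries of the matched unions. If at least half of these unions are inactive, merge the inactive ones and repeat. Otherwise stop.

Each repetition reduces $p$ by at least $p/16$. So the total time is $O(K\log N)$, and the merges add $O(\log N)$ levels above the existing hierarchy. At termination, either $p=1$ or there are more than $p/16$ disjoint active unions. In both cases $p\le16K$. ∎
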